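# The price of overfitting in nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictor with $p$ parameters that fits $n$ noisy labels must pay excess test error of order $n/p$, whatever its features and training algorithm. Ghosh and Belkin asked what replaces this trade-off for nonlinear families and for classification. We answer this for every model that is a polynomial of degree $D$ in its parameters, with no bound on the weights and no assumption on the inputs. With bounded noise, pushing the training loss $\Delta$ below that of the Bayes predictor costs test error at least $\Delta/(55K)$, where $K$ is essentially $\binom{p/(n\Delta)+D}{D}$. The bound covers the squared and logistic losses, and it holds even when test errors are clipped. A construction matches it up to a factor polynomial in $D$. For fixed $D$, overfitting by a constant with test error $\varepsilon$ takes $\Theta(n\varepsilon^{-1/D})$ parameters, and for growing $D$ we also find the leading constant.

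## 1 Introduction

Modern predictors are often trained until their training loss is far below the noise level, and many of them still predict well [1]. This is now understood in detail for several linear estimators [2, 3]. A separate question concerns the model rather than the estimator: how large must it be to contain *any* predictor that overfits and generalizes?

For linear models the answer is known. Interpolating $n$ noisy labels with $p$ features costs excess error at least of order $n/p$ [4, 5]. Ghosh and Belkin [6] proved a version for every algorithm, every feature map and every level of training loss. They left its extension to nonlinear parametric families and to classification as open questions.

The linear law cannot survive unchanged. If we fit the cube roots of the labels with a linear model and then cube its output, the training labels are reproduced, while the small errors at test points become much smaller. Existing tools say little about how far this can go. A cubic model lies in a linear space of dimension about $p^3$, but this gives a lower bound of only $n/p^3$. That does not even exclude consistent interpolation with $p=O(n)$. **How much can nonlinearity reduce the number of parameters needed to overfit without harm?**

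We measure nonlinearity by the degree $D$ of the model in its parameters. Our results are the following.

1. We prove a distribution-free trade-off between model size, degree, training loss and test error (Theorem 1). It applies to regression and to logistic classification.
2. We show that the trade-off is attained (Theorem 2). This determines the necessary model size up to a constant for fixed degree, and up to a factor $1+o(1)$ when the degree and the overparameterization both grow (Corollary 2).
3. For exact interpolation we remove all assumptions on the noise (Proposition 1). For odd $D$, a single Hermite neuron comes within a factor $e\sqrt D$ of this limit (Proposition 2).
4. We give the corresponding law for Lipschitz parameterizations (Proposition 3), and show that parameter count alone implies no trade-off.

### 1.1 Related work

#### 1.1.1 Lower bounds for interpolating solutions

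Muthukumar, Vodrahalli, Subramanian and Sahai [4] introduced the ideal interpolator, which has the least test error among all linear interpolators. They showed that its error is of order $\sigma^2n/p$ for Gaussian features. Holzmüller [5] proved a lower bound of this order for ridgeless regression with general features. Chatterji and Long [7] treated sparse linear interpolators.

The closest work is [6]. It shows that expected training loss $\tau\sigma^2$, with $\tau<1$, forces expected excess loss of order at least $\sigma^2(1-\sqrt\tau)^2n/p$. For $D=1$ and $p\ge n$ we recover this order, under stronger noise assumptions and relative to the Bayes predictor. Our contribution is the case $D\ge2$.

#### 1.1.2 Nonlinear and nonparametric models

Polynomial models have pseudo-dimension $O(p\log(2D))$ [8], which is uninformative once $p>n$. Inconsistency results in Sobolev spaces [9, 10] constrain the norm of the predictor rather than its parameter count. ReLU networks with unrestricted weights have interpolating solutions that generalize well [11]. The law of robustness [12, 13] does concern parameter count, but it bounds the Lipschitz constant of an overfitting predictor rather than its test error.

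#### 1.1.3 Dimension counting and data structures

Our lower bound multiplies polynomials and counts the dimension of the span of the products. This device appears in the zero-pattern bound of Rónyai, Babai and Ganapathy [14], in Alon's rank bound [15], and in quantum postselection [16]. Its use by Radhakrishnan, Sen and Venkatesh [17] for set membership with few probes is the nearest to ours. We combine it with a ghost sample [18] and the scalar estimate behind Bennett's inequality [19].

Our matching construction is a hash table of fingerprints [20] with a polynomial readout. A Bloom filter with $D$ hash functions [21] shows the same $(n/p)^D$ behavior in its false-positive rate.

## 2 Problem Setting

We observe iid pairs $(X_i,Y_i)_{i=1}^n$, with inputs in an arbitrary measurable space. The loss $\ell(\cdot,y)$ is continuous, and $f^*$ denotes a Bayes predictor.

**Definition 1.** A *model of size $p$ and degree $D$* is a family
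$$f_\theta(x)=\sum_{|\nu|\le D}c_\nu(x)\,\theta^\nu,\qquad \theta\in\mathbb R^p,$$
where $p,D\ge1$ and the $c_\nu$ are arbitrary measurable functions.

The dependence on $x$ is unrestricted. Linear and random feature models have $D=1$. Matrix factorization has $D=2$, and a CP tensor model of order $D$ has degree $D$. A network with $L$ weight layers and a polynomial activation of degree $a$ has $D\le1+a+\dots+a^{L-1}$. Attention without softmax and Taylor expansions of smooth networks in their weights are also covered.

**Definition 2.** Write $g_\theta=f_\theta-f^*$. The *overfit* and the *clipped test error* of $\theta$ are
$$\widehat\Delta(\theta)=\frac1n\sum_{i=1}^n\big[\ell(f^*(X_i),Y_i)-\ell(f_\theta(X_i),Y_i)\big],\qquad \mathcal E(\theta)=\mathbb E\min\{g_\theta(X)^2,1\},$$
where $X$ is a fresh input. We also write $\mathrm{MSE}(\theta)=\mathbb E\,g_\theta(X)^2\ge\mathcal E(\theta)$.

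Clipping makes a lower bound stronger, since the bound can no longer be caused by a polynomial taking huge values on rare inputs.

Let $G(a)=\ell(f^*(X),Y)-\ell(f^*(X)+a,Y)$ be the gain on one example from shifting the prediction by $a$. We make one of two assumptions.

**Assumption 1** (bounded noise). There is $W=W(X,Y)$ with $|W|\le1$ and $\mathbb E[W\mid X]=0$ such that $G(a)\le\min\{1,2Wa\}$ for all $a\in\mathbb R$.

**Assumption 2** (sub-Gaussian noise). The loss is squared, and $W=Y-f^*(X)$ satisfies $\mathbb E[W\mid X]=0$ and $\mathbb E[e^{2W^2}\mid X]\le2$.

The numerical constants only fix units. For instance, Gaussian noise satisfies Assumption 2 after rescaling.

**Example 1** (regression). For the squared loss with $W=Y-f^*(X)\in[-1,1]$, we have $G(a)=2Wa-a^2\le\min\{W^2,2Wa\}$. So Assumption 1 holds, and the excess risk is $\mathrm{MSE}(\theta)$.

**Example 2** (classification). Let $Y\in\{0,1\}$ and $\eta(X)=\Pr[Y=1\mid X]\in[\beta,1-\beta]$. Take the logistic loss $\ell(t,y)=(\ln(1+e^t)-yt)/\ln(1/\beta)$. Then $0\le\ell$ and $\ell(f^*(X),Y)\le1$. By convexity, Assumption 1 holds with $W=(Y-\eta(X))/(2\ln(1/\beta))$.

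Within distance $1$ of $f^*(X)$, the second derivative of $\ln(1+e^t)$ is at least $\beta/(2e)$. Hence the excess logistic risk is at least $\frac{\beta}{4e\ln(1/\beta)}\,\mathcal E(\theta)$.

Every supremum below is of a function continuous in $\theta$. It can be taken over a countable dense subset and is therefore measurable.

## 3 The fundamental price of overfitting

Following the treatment of linear interpolation in [4], we study the best solution available to an oracle that knows the distribution.

**Definition 3.** For $\Delta\in(0,1]$, the *ideal test error* at overfit $\Delta$ is
$$\mathcal E^*(\Delta)=\inf\{\mathcal E(\theta):\ \theta\in\mathbb R^p,\ \widehat\Delta(\theta)\ge\Delta\}.$$

Under Assumption 1 each example gains at most $1$, so $n\Delta$ is an effective number of memorized examples. The relevant ratio is the number of parameters per memorized example, and it enters through one function:
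$$w=\frac{p}{n\Delta},\qquad K(w,D)=\Big(1+\frac wD\Big)^{D}\Big(1+\frac Dw\Big)^{w}.$$
This is the usual entropy approximation to $\binom{w+D}{D}$. Its properties are collected in Fact 1 of the appendix.

**Theorem 1.** Consider any model of size $p$ and degree $D$, any input distribution, and any $\Delta\in(0,1]$. With probability at least $1-2e^{-n\Delta/4}$:

1. Under Assumption 1,
$$\mathcal E^*(\Delta)\ \ge\ \frac{\Delta}{55\,K(w,D)}.$$
2. Under Assumption 2,
$$\mathcal E^*(\Delta)\ \ge\ \frac{\Delta}{32\,(1+4w)^D}.$$

For fixed $D$ and $p\ge n\Delta$, both bounds are of order $\Delta^{D+1}(n/p)^D$. In particular, no model of bounded degree and size $O(n)$ can overfit by a constant and be consistent. The proof is in Section 3.3.

### 3.1 Converse: How large the model must be

**Corollary 1.** Under Assumption 1, suppose an algorithm returns $\theta$ with $\widehat\Delta(\theta)\ge\Delta$ and $\mathcal E(\theta)\le\varepsilon$, with probability greater than $2e^{-n\Delta/4}$. Put $R=\Delta/\varepsilon$. Then $K(w,D)\ge R/55$, and so
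$$p\ \ge\ n\Delta D\left(\frac1e\Big(\frac R{55}\Big)^{1/D}-1\right),\qquad p\,\ln\Big(e+\frac{e\,n\Delta D}{p}\Big)\ \ge\ n\Delta\ln\frac R{55}.$$

This follows from Theorem 1 and Fact 1(b). The first bound is the relevant one for shallow models, and the second for deep ones. For example, a network with $L$ layers, quadratic activations and $p\ge n\Delta$ needs $p(L+1)\ge n\Delta\ln(R/55)$, however large its weights are.

### 3.2 The possibility of cheaper overfitting

The trade-off is attained already for pure noise.

**Theorem 2.** Let $X$ be uniform on $[0,1)$, let $Y$ be an independent uniform sign, and use the squared loss. Let $k,D,s$ be positive integers with $N:=\binom{k+D}{D}\ge1300s^3$. Suppose that $\Delta\le s/(s+1)$ and $n\Delta\ge72s^3$. Then there is a model of degree $D$ and size $p\le(1+1/s)\,k\,n\Delta$ for which
$$\mathcal E^*(\Delta)\le\frac{216\,s^2\Delta}{N}$$
with probability at least $1-e^{-n\Delta^2/(72s^2)}$. The same bound holds with $\mathrm{MSE}$ in place of $\mathcal E$.

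To compare the two theorems, take $s=D$. By Fact 1,
$$K\big((1+1/D)k,D\big)\le eK(k,D)\le e\sqrt{8D}\,N.$$
So, with high probability, every model of this size and degree has $\mathcal E^*(\Delta)\ge\Delta/(425\sqrt D\,N)$, and one of them has $\mathcal E^*(\Delta)\le216D^2\Delta/N$. The gap is $O(D^{5/2})$, while $N\ge2^{\min\{k,D\}}$.

The comparison is sharper in terms of model size. Call $\alpha$ *achievable* if there is a sequence of problems satisfying Assumption 1, and of degree-$D$ models with $p\le\alpha n$, such that with probability tending to one some $\theta$ has $\widehat\Delta(\theta)\ge\Delta$ and $\mathcal E(\theta)\le\varepsilon$. Let $\alpha^*(\Delta,\varepsilon,D)$ be the infimum of the achievable $\alpha$.

**Corollary 2.** Let $\Delta\le1/2$ and $R=\Delta/\varepsilon>1$, and let $w_R$ solve $K(w_R,D)=R$.

1. If $D$ is fixed and $R\to\infty$, then $\alpha^*=\Theta(\Delta R^{1/D})$.
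2. If $\min\{D,w_R\}\to\infty$, then $\alpha^*=(1+o(1))\,\Delta\,w_R$.

Solving for $w_R$ displays three regimes.

| Degree | Parameters per memorized example, $w_R$ |
|---|---|
| $D\ll\ln R$ | $(1+o(1))\,(D/e)\,R^{1/D}$ |
| $D=\frac12\log_2R$ | $\frac12\log_2R$ |
| $D\gg\ln R$ | $(1+o(1))\,\ln R/\ln(D/\ln R)$ |

### 3.3 Proof of Theorem 1

The main step is a uniform bound on a product over the training examples.

**Lemma 1.** Let $(X_i,z_i)_{i=1}^n$ be iid, where $z_i$ is complex, $\mathbb E[z_i\mid X_i]=0$, and $\mathbb E[|z_i|^2\mid X_i]\le\Gamma$ for some $\Gamma>0$. Let $u\in(0,1)$ and $\varepsilon>0$ satisfy $b:=2\Gamma u^{-D}\varepsilon<1$. Then
$$\mathbb E\sup_{\theta:\,\mathcal E(\theta)\le\varepsilon}\ \prod_{i=1}^n\frac{|1+z_ig_\theta(X_i)|^2}{1+g_\theta(X_i)^2}\ \le\ 2(1-u)^{-p}(1-b)^{-n}. \tag{1}$$

*Proof.* We hide each training example among $M-1$ test examples, where $M=\lceil2\Gamma u^{-D}\rceil$. Draw an $n\times M$ array of iid copies $(X_{ij},z_{ij})$, and independent uniform indices $J_1,\dots,J_n\in[M]$. Realize the training sample as $(X_i,z_i)=(X_{iJ_i},z_{iJ_i})$. Define
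$$\Psi=\sup_{\theta\in\mathbb R^p}\ \prod_{i=1}^n\frac{|1+z_ig_\theta(X_i)|^2}{1+\sum_{j=1}^Mg_\theta(X_{ij})^2}.$$
We compute the mean of $\Psi$ by conditioning in two ways.

*Conditioning on the training sample.* Given the indices and the selected entries, the other entries are iid. Fix $\theta$ with $\mathcal E(\theta)\le\varepsilon$, and put $Q_i=\sum_{j\ne J_i}g_\theta(X_{ij})^2$. The $i$th denominator is at most $(1+g_\theta(X_i)^2)(1+Q_i)$. Moreover,
$$\frac1{1+Q_i}\ \ge\ 1-\min\{Q_i,1\}\ \ge\ 1-\sum_{j\ne J_i}\min\{g_\theta(X_{ij})^2,1\}.$$
The $Q_i$ are conditionally independent, and each $1/(1+Q_i)$ has conditional mean at least $1-(M-1)\varepsilon\ge1-b$. So the conditional mean of $\Psi$ is at least $(1-b)^n$ times the product in (1).

This holds for every such $\theta$, so we may take the supremum. The left side of (1) is therefore at most $(1-b)^{-n}\,\mathbb E\Psi$.

*Conditioning on the array of inputs.* Now fix all the $X_{ij}$. For $0\le m\le n$, consider vectors indexed by pairs $(S,j)$, where $S\subseteq[n]$, $|S|=m$ and $j:S\to[M]$. Define
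$$T_m(\theta)_{S,j}=\prod_{i\in S}g_\theta(X_{i\,j(i)}),\qquad (\zeta_m)_{S,j}=\prod_{i\in S}z_{i\,j(i)}\,\mathbf 1\{J_i=j(i)\}.$$
Expanding the products gives
$$\prod_i\big(1+z_ig_\theta(X_i)\big)=\sum_mT_m(\theta)^\top\zeta_m,\qquad \prod_i\Big(1+\sum_jg_\theta(X_{ij})^2\Big)=\sum_m\|T_m(\theta)\|^2.$$

Each coordinate of $T_m(\theta)$ is a polynomial in $\theta$ of degree at most $mD$. Hence all the vectors $T_m(\theta)$ lie in one real subspace of dimension at most $\binom{p+mD}{p}$, spanned by the coefficient vectors of the monomials. Let $\Pi_m$ be the orthogonal projection onto this subspace. It depends only on the inputs $X_{ij}$. Since $T_m^\top\zeta_m=T_m^\top\Pi_m\zeta_m$, the Cauchy–Schwarz inequality gives
$$\Psi\le\sum_{m=0}^n\|\Pi_m\zeta_m\|^2 .$$

Distinct coordinates $(S,j)$ and $(S',j')$ of $\zeta_m$ are conditionally orthogonal. Indeed, the expectation factors over rows. A row in exactly one of $S,S'$ contributes zero because $z$ is conditionally centered. A common row with $j(i)\ne j'(i)$ contributes zero because the two indicators are disjoint. Each coordinate has conditional second moment at most $(\Gamma/M)^m$. Therefore
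$$\mathbb E\|\Pi_m\zeta_m\|^2\le\binom{p+mD}{p}\Big(\frac\Gamma M\Big)^m.$$

Finally, $\binom{p+mD}{p}(1-u)^pu^{mD}\le1$, since the left side is a binomial probability. So
$$\mathbb E\Psi\le(1-u)^{-p}\sum_{m\ge0}\Big(\frac{\Gamma u^{-D}}M\Big)^m\le2(1-u)^{-p}.\qquad\blacksquare$$

We now turn the product into a statement about training loss. Suppose that $\kappa>0$ and $C=C(X,Y)\ge\kappa^2W^2$ satisfy $\mathbb E[C\mid X]\le\Gamma$ and
$$e^{\kappa G(a)}(1+a^2)\le1+2\kappa Wa+Ca^2\qquad\text{for all }a\in\mathbb R. \tag{2}$$
With an independent uniform sign $\xi$, set
$$z=\kappa W+\mathrm i\,\xi\sqrt{C-\kappa^2W^2}.$$
Then $\mathbb E[z\mid X]=0$ and $|z|^2=C$, and the right side of (2) equals $|1+za|^2$. So the product in (1) is at least $e^{\kappa n\widehat\Delta(\theta)}$. Lemma 1 and Markov's inequality yield
$$\Pr\big[\exists\theta:\ \mathcal E(\theta)\le\varepsilon,\ \widehat\Delta(\theta)\ge\Delta\big]\le2(1-u)^{-p}(1-b)^{-n}e^{-\kappa n\Delta}. \tag{3}$$

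*Part 1.* Fact 2(a) with $v=2Wa$ gives $e^{\kappa G(a)}\le1+2\kappa Wa+4e^\kappa a^2$. Also $e^{\kappa G(a)}a^2\le e^\kappa a^2$. Adding these shows that (2) holds with $C=\Gamma=5e^\kappa$, which exceeds $\kappa^2$. Choose
$$u=\frac D{w+D},\qquad \kappa=1+w\ln\Big(1+\frac Dw\Big),\qquad \varepsilon=\frac\Delta{55K(w,D)}.$$
Then $(1-u)^{-p}=e^{(\kappa-1)n\Delta}$ and $b=10eK(w,D)\,\varepsilon\le\Delta/2$. Since $1-\Delta/2\ge2^{-\Delta}$ on $[0,1]$, the right side of (3) is at most $2(2/e)^{n\Delta}\le2e^{-n\Delta/4}$.

*Part 2.* Take $\kappa=1$. Here $G(a)\le\min\{W^2,2Wa\}$, so Fact 2(b) gives $e^{G(a)}\le1+2Wa+2W^2e^{W^2}a^2$. Thus (2) holds with
$$C=(1+2W^2)e^{W^2}\le2e^{2W^2},$$
and we may take $\Gamma=4$. Choose $u=1/(1+4w)$ and $\varepsilon=\Delta u^D/32$, so that $b=\Delta/4$. Then $(1-u)^{-p}\le e^{n\Delta/4}$ and $(1-b)^{-n}\le e^{n\Delta/3}$. The right side of (3) is at most $2e^{-5n\Delta/12}$. $\blacksquare$

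### 3.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Here $f^*=0$. Put
$$r=6s,\qquad t=r^2,\qquad M=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad J=\Big\lfloor\frac{(1+1/s)n\Delta}t\Big\rfloor .$$
The hypotheses give $M\ge N/3\ge2r^3$ and
$$\Big(1+\frac1{2s}\Big)n\Delta\le Jt\le\Big(1+\frac1s\Big)n\Delta\le n.$$

*The model.* Polynomials of degree at most $D$ on $\mathbb R^k$ form a space of dimension $N\ge2M+1$. So there are points $v_0,v_{\pm1},\dots,v_{\pm M}\in\mathbb R^k$ at which such polynomials can take arbitrary values. For $c\in[M]$, let $P_c$ be one that equals $\pm1$ at $v_{\pm c}$ and vanishes at the other points.

Choose $J$ disjoint intervals of length $t/n$ in $[0,1)$, called blocks, and divide each into $M$ equal cells. Block $j$ has $t$ slots $\theta_{j,1},\dots,\theta_{j,t}\in\mathbb R^k$. For $x$ in cell $c$ of block $j$, set
$$f_\theta(x)=\sum_{l=1}^tP_c(\theta_{j,l}).$$
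Set $f_\theta=0$ outside the blocks. This model has degree $D$ and size $Jtk$.

*The fit.* In each block, select as many cells as possible, up to $t$, that contain exactly one training point. For a selected cell $c$ with label $y$, set one slot to $v_{yc}$. Set unused slots to $v_0$.

Let $T$ be the total number of selected cells. The predictor equals the training label on these cells and is zero elsewhere. Hence $\widehat\Delta(\theta)=T/n$, and
$$\mathrm{MSE}(\theta)=\frac{Tt}{nM}\le\frac{2\Delta t}{M}\le\frac{216s^2\Delta}N.$$

*The number of selected cells.* The number $B$ of training points in a block has mean $t$ and variance at most $t$. So $\mathbb E(t-B)_+=\frac12\mathbb E|B-t|\le r/2$. The expected number of its points that share a cell with another point is at most $t^2/M\le r/2$. Therefore $\mathbb ET\ge J(t-r)=Jt(1-1/r)$.

Moving one training point changes $T$ by at most $2$. The bounded differences inequality gives
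$$\Pr\big[T<Jt(1-2/r)\big]\le e^{-(Jt)^2/(2nr^2)}\le e^{-n\Delta^2/(72s^2)}.$$
Finally, $Jt(1-2/r)\ge(1+\frac1{2s})(1-\frac1{3s})\,n\Delta\ge n\Delta$. $\blacksquare$

The construction also works in Example 2 with $\beta=1/2$. If we multiply the output by $A\ge1$, each selected point gains $1-\log_2(1+e^{-A})$, and $\mathcal E$ is unchanged.

*Proof of Corollary 2.* For part 1, the lower bound is Corollary 1. For the upper bound, use Theorem 2 with $s=1$ and $k=\lceil(1300\,D!\,R)^{1/D}\rceil$, so that $N\ge k^D/D!\ge1300R$.

For part 2, let $\rho=\min\{D,w_R\}$, and fix $\gamma\in(0,1/2)$ and $s$. By Fact 1(a),
$$K\big((1-\gamma)w_R,D\big)\le R(1-\gamma)^{\rho/4},$$
which is eventually below $R/55$. Corollary 1 then gives $\alpha^*\ge(1-\gamma)\Delta w_R$.

Next take $k=\lceil(1+\gamma)w_R\rceil$. Eventually $\min\{k,D\}\le2\rho$, and Facts 1(a) and 1(c) give
$$N\ge\frac{R(1+\gamma)^{\rho/2}}{4\sqrt\rho}\ge1300s^3R.$$
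Theorem 2 then gives $\alpha^*\le(1+1/s)\Delta k$. Let $\gamma\to0$ and $s\to\infty$. $\blacksquare$

## 4 Exact interpolation under arbitrary noise

We now use the squared loss and require $f_\theta(X_i)=Y_i$ for every $i$. The residuals $W_i=Y_i-f^*(X_i)$ may have any distribution.

### 4.1 A bound through the geometric mean of the noise

**Proposition 1.** Consider any model of size $p$ and degree $D$, and any $\delta\in(0,1)$. With probability at least $1-\delta$, every interpolating $\theta$ satisfies
$$\mathrm{MSE}(\theta)\ \ge\ \frac{\delta^{1/n}\,\big(\prod_{i=1}^nW_i^2\big)^{1/n}}{K(p/n,D)}.$$

*Proof.* For $\theta$ with finite MSE, let $F_\theta(x_1,\dots,x_n)=\prod_ig_\theta(x_i)$. Its squared $L^2$ norm under the product measure is $\mathrm{MSE}(\theta)^n$. Since $F_\theta$ has degree at most $nD$ in $\theta$, these functions span a space of dimension at most
$$\binom{p+nD}{p}\le K(p,nD)=K(p/n,D)^n.$$

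Choose a basis of this space consisting of orthonormal functions $\phi_j$ and functions that vanish almost everywhere. Almost surely, for all such $\theta$ at once,
$$F_\theta(X_1,\dots,X_n)^2\le\mathrm{MSE}(\theta)^n\sum_j\phi_j(X_1,\dots,X_n)^2 .$$
By Markov's inequality, the sum is at most $K(p/n,D)^n/\delta$ with probability at least $1-\delta$. For an interpolating $\theta$, the left side is $\prod_iW_i^2$. $\blacksquare$

### 4.2 A nearly optimal hybrid method

We use the two-step scheme of [4], which first estimates the signal and then interpolates the residuals. We replace its linear second step by one neuron.

Suppose features $a(X)\sim\mathcal N(0,I_p)$ are available. Let $\mathrm{He}_D$ be the monic Hermite polynomial for the standard normal distribution, and set $h_0=0$ and
$$h_\theta(x)=\|\theta\|^D\,\mathrm{He}_D\big(\langle a(x),\theta\rangle/\|\theta\|\big).$$
By the parity of $\mathrm{He}_D$, this is a polynomial of degree $D$ in $\theta$. Also $\mathbb E\,h_\theta(X)^2=D!\,\|\theta\|^{2D}$.

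**Proposition 2.** Let $D$ be odd and $q:=\sqrt{p/n}-2-2\sqrt D>0$. With probability at least $1-e^{-n/2}$, for every $r\in\mathbb R^n$ there is $\theta$ with $h_\theta(X_i)=r_i$ for all $i$ and
$$\mathbb E\,h_\theta(X)^2=\frac{D!\,\mu^D}{q^{2D}},\qquad\text{where }\mu=\frac1n\sum_i|r_i|^{2/D}.$$

*Proof.* Let $A$ have rows $a(X_i)^\top$. Its least singular value is at least $\sqrt p-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [22, Theorem II.13]. Take $t=\sqrt n$.

We may assume $r\neq0$. Put $\rho=\sqrt\mu/q$. Since $D$ is odd, there are real $b_i$ with $\rho^D\mathrm{He}_D(b_i/\rho)=r_i$. The roots of $\mathrm{He}_D$ lie in $[-2\sqrt D,2\sqrt D]$, so $|b_i|\le|r_i|^{1/D}+2\sqrt D\rho$. Hence
$$\|b\|\le\sqrt n\,\big(\sqrt\mu+2\sqrt D\rho\big)=\rho\,\big(\sqrt p-2\sqrt n\big).$$
The minimum-norm solution of $A\theta=b$ therefore has norm at most $\rho$. Add a vector from the kernel of $A$ to make the norm exactly $\rho$. $\blacksquare$

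For noise $\pm\sigma$ and $r_i=W_i$, let $n\to\infty$ and $p/n\to\infty$ with $D$ fixed. The ratio of Proposition 2 to Proposition 1 then tends to $D!\,(e/D)^D\le e\sqrt D$.

Since Proposition 2 holds for all $r$, it applies to the residuals of any first-step estimator. By Jensen's inequality, $\mu^D$ is at most that estimator's training loss. When this loss is bounded, the neuron adds only $O((n/p)^{D/2})$ to the root mean squared error. For noise $\pm\sigma$, interpolating while keeping a rate of $1/n$ thus takes order $n^{1+1/D}$ parameters, compared with $n^2$ for linear models.

## 5 Beyond polynomial models

### 5.1 Lipschitz parameterizations

Networks with Lipschitz activations, bounded inputs and bounded weights are Lipschitz in their parameters. For these, a net argument of the kind used in [12] suffices.

**Proposition 3.** Let $\theta$ range over a subset of the unit ball of a norm on $\mathbb R^p$, and suppose $|f_\theta(x)-f_{\theta'}(x)|\le\Lambda\|\theta-\theta'\|$ for all $x$. Suppose Assumption 1 holds. Let $\gamma\in(0,1)$ and $\Delta'=(1-\gamma)\Delta$. With probability at least $1-e^{-n\Delta'/2}$,
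$$\mathcal E^*(\Delta)\ge\frac{\Delta'}{22}\Big(1+\frac{4\Lambda}{\gamma\Delta}\Big)^{-w/(1-\gamma)}.$$

*Proof.* Call the right side $\varepsilon$. The set $\{\theta:\mathcal E(\theta)\le\varepsilon\}$ contains a net of radius $\gamma\Delta/(2\Lambda)$ with at most $\mathcal N=(1+4\Lambda/(\gamma\Delta))^p$ points. Define
$$\overline\Delta(\theta)=\frac1n\sum_i\min\{1,2W_ig_\theta(X_i)\}.$$
This function dominates $\widehat\Delta$ and is $2\Lambda$-Lipschitz. So if some point of the set has overfit at least $\Delta$, some net point has $\overline\Delta\ge\Delta'$.

For a net point, use Fact 2(a) where $|g_\theta(X)|\le1$, and the bound $e^\kappa$ elsewhere. This gives $\mathbb E\,e^{\kappa\min\{1,2Wg_\theta(X)\}}\le1+4e^\kappa\varepsilon$. The failure probability is therefore at most $\mathcal N\exp(4e^\kappa n\varepsilon-\kappa n\Delta')$. Take $\kappa=1+\ln\mathcal N/(n\Delta')$, for which $4e^\kappa\varepsilon\le\Delta'/2$. $\blacksquare$

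The exponent $w$ cannot be improved by a constant factor. In the proof of Theorem 2, take the points $v_c$ from a grid of spacing $h=2t/\Lambda$ in $[-1,1]^k$, and replace $P_c$ by
$$v\mapsto\big(1-\|v-v_c\|_\infty/h\big)_+-\big(1-\|v-v_{-c}\|_\infty/h\big)_+ .$$
The model is now $\Lambda$-Lipschitz in the sup norm, and the grid has at least $(\Lambda/t)^k$ points. For fixed $k$ and $s$, the same proof gives error $O(\Delta\Lambda^{-k})$ with $w\le(1+1/s)k$.

### 5.2 Three extensions that fail

*Parameter count alone.* Letting $\Lambda\to\infty$ in the last construction drives the error to zero at a fixed size. Some measure of nonlinearity must therefore appear in any trade-off.

*The zero-one loss.* Let $X$ be uniform on $[0,1]$, with Bayes classifier $h^*(x)\in\{\pm1\}$. Let $I$ index the training points whose labels disagree with $h^*$. The score
$$h^*(x)\Big(\prod_{i\in I}(x-X_i)^2-\delta\Big)$$
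belongs to a fixed linear model of size $2n+1$. For small $\delta>0$ it classifies every training point correctly, and its excess zero-one risk tends to zero with $\delta$. This is why our classification result concerns the logistic loss.

*Comparison with the best predictor in the model.* Let $(a(X),b(X))$ be standard Gaussian in $\mathbb R^{p+1}$, let $Y$ be an independent uniform sign, and take
$$f_\theta=\langle\theta,a\rangle+(\|\theta\|^2-1)\,b.$$
Its MSE is $\|\theta\|^2+(\|\theta\|^2-1)^2$, which is minimized on the whole sphere $\|\theta\|^2=1/2$.

On that sphere, interpolation means $\langle\theta,a(X_i)\rangle=Y_i+b(X_i)/2$. For $p\ge16n$, the singular value bound above gives a solution with $\|\theta\|^2\le5/16+o(1)$, with probability tending to one. Adding a kernel vector moves it onto the sphere. So a best predictor in a quadratic model can interpolate, and error must be measured from $f^*$.

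## 6 Conclusions

The main lessons are these.

1. Overfitting has a price in every polynomial model, whatever the inputs, the weights and the algorithm. For fixed degree and $p\ge n\Delta$, it is at least of order $\Delta^{D+1}(n/p)^D$.
2. Degree and size can be exchanged. The function $K$ is symmetric in the degree and the number of parameters per memorized example.
3. A degree logarithmic in $1/\varepsilon$ reduces the parameters needed per example from order $1/\varepsilon$ to order $\ln(1/\varepsilon)$. Higher degrees help only slowly.

### 6.1 Future Directions

A factor polynomial in $D$ remains between our bounds on the test error, and we do not know the exact constant for any fixed $D\ge2$. Our constructions show what the best model of a given size and degree can do. A particular architecture may pay more, and gradient descent may not find its ideal solution. It would be useful to know which trained networks reach the rate $(n/p)^D$.

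## References

[1] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[3] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

[4] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory, 2020.

[5] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021.

[6] N. Ghosh, M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. SIAM J. Math. Data Sci., 2023. arXiv:2207.11621.

[7] N. Chatterji, P. Long. Foolish crowds support benign overfitting. JMLR, 2022.

[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

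[9] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[10] K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

[11] N. Mücke, I. Steinwart. Global minima of DNNs: The plenty pantry. arXiv:1905.10686, 2019.

[12] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. J. ACM, 2023.

[13] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[14] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.

[15] N. Alon. Perturbed identity matrices have high rank: Proof and applications. Combin. Probab. Comput., 2009.

[16] M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. Phys. Rev. Lett., 2009.

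[17] J. Radhakrishnan, P. Sen, S. Venkatesh. The quantum complexity of set membership. Algorithmica, 2002.

[18] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[19] G. Bennett. Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc., 1962.

[20] L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC, 1978.

[21] B. Bloom. Space/time trade-offs in hash coding with allowable errors. Comm. ACM, 1970.

[22] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[23] F. MacWilliams, N. Sloane. The Theory of Error-Correcting Codes. North-Holland, 1977.

## Appendix: Mathematical facts

**Fact 1.**

(a) As $w$ runs over $(0,\infty)$, $K(w,D)$ increases from $1$ to $\infty$, and
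$$\tfrac12\min\{w,D\}\le\frac{\partial\ln K}{\partial\ln w}\le D.$$

(b) $K(w,D)\le\big(e(1+w/D)\big)^D$ and $K(w,D)\le\big(e(1+D/w)\big)^w$.

(c) For positive integers $k$ and $D$,
$$\frac{K(k,D)}{\sqrt{8\min\{k,D\}}}\le\binom{k+D}D\le K(k,D).$$

*Proof.* The derivative in (a) equals $w\ln(1+D/w)$, and $x/(1+x)\le\ln(1+x)\le x$ for $x>0$. The upper estimate also gives (b).

For (c), the upper bound says that a binomial probability is at most one. The lower bound follows from the standard estimate $\binom{k+D}{D}\ge K(k,D)/\sqrt{8kD/(k+D)}$ [23, Chapter 10, Lemma 7]. $\blacksquare$

**Fact 2.** For all $v\in\mathbb R$, $\kappa>0$ and $B\ge0$:

(a) $e^{\kappa\min\{1,v\}}\le1+\kappa v+e^\kappa v^2$.

(b) $e^{\min\{B,v\}}\le1+v+e^Bv^2/2$.

*Proof.* Part (a) is clear for $v>1$. For $v\le1$, the function $(e^x-1-x)/x^2$ is increasing, so $e^{\kappa v}-1-\kappa v\le v^2(e^\kappa-1-\kappa)$.

For $v\le B$, part (b) is Taylor's theorem. For $v>B$, its left side is constant and its right side is increasing. $\blacksquare$
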